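# The Extended Theory of Trees with Binders and Nominal (Co)datatypes

Claude

*Autonomous unpublished manuscript*

**Abstract.** Zaiser and Ong gave a simplification procedure for the first-order theory of finite and infinite trees with a finiteness predicate. We extend their result to trees that contain name binders and are identified up to α-equivalence. Formulae may quantify over trees and names with any alternation, swap names, and refer to the set of free names of a tree. Names, sets of names and infinite sorts of leaf data form a base structure, which may carry arbitrary further relations. For every finite signature, we reduce sentences about trees to sentences about the base, so the theory is decidable exactly when that of the base is. For formulae with free variables, we compute simplified forms that generate all models. Trees have finitely many free names. A variant allows countably many, provided that each bindable sort of names is uncountable and the base can express finiteness of sets. Adding equality up to an arbitrary permutation of names, or unordered pairs of names, leads to undecidability.

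## 1 Introduction

Syntax is represented by trees, and so are the infinite objects to which recursive definitions unfold. The first-order theory of trees is decidable, by work of Maher [13] and of Comon and Lescanne [7]. Djelloul, Dao and Frühwirth [8] added a finiteness predicate $\operatorname{fin}$, assuming infinitely many function symbols. Zaiser and Ong [22] showed that two generators per sort suffice, which makes the theory applicable to algebraic (co)datatypes. Their main theorem [22, Theorem 5.13] turns any formula into true, false, or a disjunction of formulae whose models can be read off.

Much syntax also binds names. The standard example is

```
codata tm = var(name) | app(tm, tm) | lam([name]tm)
```

Its values are the finite and infinite λ-terms up to α-equivalence. Nominal logic [15] reasons about them using the generators, the swapping $(a\,b)x$ of two names, and the relation "$a$ is not free in $x$".

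Why do the procedures above not apply? The generator `lam` is not injective. De Bruijn indices restore injectivity, but turn abstraction and freshness into recursive functions, which lie outside the theory. Quantification over names causes a further difficulty: a formula such as $\forall a,b.\,(a\,b)x\neq y$ stands for a number of disequations that grows with $x$.

Several fragments are known to be decidable. Urban, Pitts and Gabbay [20] solve unification for finite terms with constant names. Cheney [5] and Schmidt-Schauß, Sabel and Kutz [18] allow existentially quantified names. Chen and Pfenning [4] unify cyclic higher-order patterns. Closest to our work are Ayala-Rincón, Fernández, Nantes-Sobrinho and Vale [1], who decide nominal equational formulae, and Lugiez [12], who decides equational formulae between higher-order patterns. Both quantify over finite terms, and a formula can move or test only the names written in it. We know of no earlier procedure that allows alternating quantifiers over both names and trees, even for finite trees.

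**Contributions** We give a simplification procedure for the full first-order theory of finite and infinite trees with binders, over any finite signature and any base structure as defined in Section 2 (Theorem 5.10). It reduces the theory to that of the base. Without names, it yields a simplification procedure for the theory of [22], including sorts with one generator. We also show that two natural further extensions are undecidable (Theorem 3.3).

We take suspensions and the unification rule for binders from [20], and the case splits on small sorts from [22]. Our treatment of disequations descends from Colmerauer's independence argument [6]. Representing an unknown by a symbol applied to distinct names comes from the connection with higher-order patterns [11]. Prescribing exactly which names occur resembles strictness in [14]. The new ingredient is a *distance constraint*, which absorbs the name quantifiers around an equation. For an unknown with $m$ free names, it excludes polynomially many values, while the supply of values is zero or grows factorially.

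**Outline** Section 2 defines the theory, and Section 3 relates it to (co)datatypes. Section 4 counts the trees with given free names. Section 5 presents the procedure. Full proofs are in the appendices. We write $\bar x$ for a tuple, $w,x,y,z$ for tree variables, $a,b,c$ for names, $X,Y,Z$ for sets of names, and $t,u,v$ for trees.

## 2 Trees with Binders

The word *small* means either "finite" throughout or "countable" throughout. The first reading is the usual nominal one [10, 15]. The second follows the treatment of infinite syntax in [2].

A *base* $\mathcal B$ is a many-sorted first-order structure with the following distinguished sorts:

- finitely many *name sorts*, which are infinite and pairwise disjoint;
- finitely many *element sorts*, which are infinite;
- a sort *set*, consisting of all small sets of names, with the membership relation.

If small means countable, $\mathcal B$ must have a predicate for finiteness of sets. It may have any other sorts, functions and relations. Its variables and formulae are called *base variables* and *base formulae*.

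A *signature* has a finite set $S$ of tree sorts. Each $s\in S$ has a finite nonempty set of *generators*, each of one of three forms:

- a *constructor* $\mathsf f:s_1\times\dots\times s_n\to s$, with $n\ge0$;
- a *binder* $\mathsf g:[\nu]s_1\to s$, where $\nu$ is a name sort that is not small;
- a *leaf generator* $\mathsf l:\nu\to s$, where $\nu$ is a name sort or an element sort.

Generators that mix these forms are obtained through auxiliary sorts with one generator.

A *shape* is a finite or infinite well-sorted ordered tree labeled by generators. A *tree* is a shape with a *decoration* at every leaf generator. An element leaf carries an element of its sort. A leaf of name sort $\nu$ either carries a name of sort $\nu$ or is *linked* to a $\nu$-binder among its ancestors. The set of names carried is the *support* $\operatorname{supp}t$, and it must be small. Since bound names are replaced by links, α-equivalence is equality.

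The trees $\mathsf f(\bar t)$ and $\mathsf l(e)$ have their evident meaning. The tree $\mathsf g(a.t)$ is obtained by placing a root $\mathsf g$ above $t$ and linking to it all leaves that carry $a$. We write $h(\bar t)$ for any of these three forms. Its *head* $h$ is $\mathsf f$, $\mathsf l(e)$ or $\mathsf g(a.-)$.

A *permutation* is a sort-preserving bijection on names. It acts on a tree by changing the names carried, and leaves links and elements alone. It need not be an automorphism of $\mathcal B$. The definitions give the following laws.

- **(T1)** Every tree has the form $h(\bar t)$. For a binder, any name of the right sort outside the support can be used in $h$.
- **(T2)** $\pi(h(\bar t))=(\pi h)(\pi\bar t)$, where $\pi h$ is $h$ with $\pi$ applied to its name, if it has one.
- **(T3)** Trees with different root generators differ. Constructors and leaf generators are injective. Moreover, $\mathsf g(a.t)=\mathsf g(c.u)$ if and only if $a\notin\operatorname{supp}\mathsf g(c.u)$ and $t=(a\,c)u$.
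- **(T4)** $\pi t=\tau t$ if and only if $\pi$ and $\tau$ agree on $\operatorname{supp}t$.
- **(T5)** $\operatorname{supp}(\pi t)=\pi(\operatorname{supp}t)$, $\operatorname{supp}\mathsf f(\bar t)=\bigcup_i\operatorname{supp}t_i$, and $\operatorname{supp}\mathsf g(a.t)=\operatorname{supp}t\setminus\{a\}$. The support of $\mathsf l(e)$ is $\{e\}$ for a name and empty for an element.

The structure $\mathcal T(\mathcal B)$ extends $\mathcal B$ by the trees of each sort, the generators, the swapping function $(a,b,x)\mapsto(a\,b)x$, the function $\operatorname{supp}$, and the predicate $\operatorname{fin}$. Equivalence of formulae refers to this structure.

A *system* is a finite conjunction of equations $z=h(\pi_1y_1,\dots,\pi_ny_n)$ with distinct left-hand sides, where each $\pi_i$ is a product of swappings. The left-hand sides are its *defined* variables. Reachability refers to the edges from $z$ to the $y_i$.

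**Lemma 2.1.** For any values of its other variables, a system has exactly one solution for its defined variables. The value of $z$ is finite if and only if $z$ reaches neither a cycle nor an undefined variable with infinite value. The supports of the defined variables are the least solution of the set equations given by (T5).

For example, $z=\mathsf{lam}(a.\,\mathsf{app}(\mathsf{var}(b),(a\,b)z))$ with $a\ne b$ defines the term $\lambda a.\,b\,(\lambda b.\,a\,(\lambda a.\,b\cdots))$, whose support is $\{b\}$.

## 3 Relationship with (Co)Datatypes

A tree sort models a codatatype with binders. The corresponding datatype is obtained by restricting variables to $\operatorname{fin}$, as in [22]. The base determines what else can be said about names.

**Example 3.1.** The following bases have decidable theories.

1. The *pure* base has only equality, membership and finiteness. With countable name sorts and finite sets, it is interpretable in the monadic theory of $(\mathbb N,<)$ [16]. With name sorts of size $\aleph_1$ and countable sets, it is interpretable in the monadic theory of $(\omega_1,<)$ [3].
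2. With one name sort and finite sets, we may add Presburger arithmetic and the cardinality function [9]. Formulae can then count free names.
3. We may take $(\mathbb N,<)$ as the name sort [16]. In a signature without binders, $\operatorname{supp}x$ is then the set of numbers stored in $x$. Suter, Dotta and Kuncak [19] treat such abstractions in quantifier-free formulae over finite trees.

Each base can be combined disjointly with element sorts that have a decidable theory.

For finite signatures, the theory of [22] is the case in which all generators are constructors. Element sorts also cover its infinite signatures, given the necessary counting information.

**Theorem 3.2.** Consider finitely many sorts with possibly infinitely many constructors, and a finite set $F_0$ of these. Suppose that for each sort we know the numbers, in $\mathbb N\cup\{\infty\}$, of finite and of infinite trees with root outside $F_0$. Then we can compute a finite signature, over element sorts with equality only, whose trees are isomorphic to the given ones with respect to $F_0$ and $\operatorname{fin}$.

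*Proof idea.* A subtree with root outside $F_0$ behaves like an indivisible value, of which only finiteness can be observed.

The next theorem shows that two restrictions matter: permutations in formulae are explicit products of swappings, and children are ordered.

**Theorem 3.3.** Over the pure base, either of the following additions gives an undecidable theory, even on finite trees:

1. the relation "$y=\pi x$ for some permutation $\pi$" on lists of names;
2. lists of unordered pairs of names, with swapping and support.

*Proof idea.* Both allow quantification over finite partial injections on names, which interprets arithmetic.

## 4 Analyzing Sorts with a Given Support

The procedure needs to know when an unknown has few possible values. For a sort $s$, a flag $\varepsilon\in\{\text{finite},\text{infinite}\}$ and a small set $X$, the *class* $C(s,\varepsilon,X)$ consists of the trees of sort $s$ that satisfy $\varepsilon$ and have support exactly $X$. Let $r\ge1$ bound the number of name sorts.

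**Theorem 4.1.** Given $s$ and $\varepsilon$, we can compute a base formula in $X$ expressing $C(s,\varepsilon,X)\ne\emptyset$. A nonempty class has at least $\lceil |X|/r\rceil!$ members if $X$ is finite, and uncountably many otherwise.

*Proof idea.* By pumping, nonemptiness does not distinguish between large finite numbers of names. The lower bound comes from permuting $X$.

**Theorem 4.2.** Given $s$, $\varepsilon$, a number $N$ and the sorts of distinct names $a_1,\dots,a_m$, we can decide whether $C(s,\varepsilon,\{\bar a\})$ has more than $N$ members. If it does not, we can compute a defining system for each member. These systems have no undefined tree variables. Their only base variables are $\bar a$ and auxiliary names $\bar c$, and they list the class whenever $\bar a,\bar c$ are pairwise distinct.

*Proof idea.* In a class with few members, de Bruijn indices are bounded. The class is then a regular tree language, whose members can be extracted one at a time.

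**Example 4.3.** There are no streams of names with empty support, one with support $\{a\}$, and infinitely many with support $\{a,b\}$. A sort whose only generator binds a name in a stream has exactly one tree with empty support: all its leaves are linked to the root.

## 5 Simplification Procedure for Trees with Binders

The procedure alternates between two kinds of formulae. Guarded formulae are closed under negation and can only inspect subtrees of their free variables. Basic formulae are conjunctions, from which existential quantifiers can be eliminated.

**Definition 5.1.** A *suspension* $\sigma$ is a term $\pi x$, where $\pi$ is a possibly empty product of swappings of name variables. The *atoms* are the base formulae and
$$\sigma=\sigma',\qquad \sigma=h(\bar\sigma),\qquad \operatorname{supp}\sigma=X,\qquad \operatorname{fin}(\sigma).$$

A formula is *guarded* if it is built from atoms by Boolean connectives, base quantifiers, and *guarded quantifiers* $\exists\bar y.\ \sigma=h(\bar y)\wedge\cdots$, where the $\bar y$ are distinct and do not occur in $\sigma$.

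The *distance constraint* $\operatorname{far}_k(\sigma,\sigma')$ says that no product of at most $k$ swappings maps $\sigma$ to $\sigma'$. A *basic formula* is a conjunction of atoms, literals $\neg\operatorname{fin}(\sigma)$, and distance constraints with a common $k$.

A guarded formula without free tree variables has no tree variables at all, so it is a base formula. The statements $\pi(a)=b$, $\pi(X)=Y$ and "$\pi$ and $\tau$ agree on $X$" are also base formulae.

**Theorem 5.2.** Every guarded formula is effectively equivalent to a finite disjunction of existentially quantified basic formulae.

*Proof idea.* After unfolding the free variables, the only obstacle is an equation $\pi x=y$ whose names are quantified. If $x$ and $y$ are far apart, it is false for all those names. Otherwise $y=\tau x$ for a short $\tau$ chosen in advance, and the equation says that $\pi$ and $\tau$ agree on $\operatorname{supp}x$.

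**Definition 5.3.** A formula is *solved for* $\bar z$ if it has the form
$$E\ \wedge\bigwedge_{z\text{ open}}z\in C(s_z,\varepsilon_z,X_z)\ \wedge\ \bigwedge_{i=1}^{L}\operatorname{far}_k(\sigma_i,\sigma_i').$$
Here $E$ is a system whose defined variables belong to $\bar z$, the other variables of $\bar z$ are *open*, and the $X_z$ are set variables. Tree variables outside $\bar z$ are *parameters*.

**Theorem 5.4.** For basic $\alpha$, the formula $\exists\bar z.\,\alpha$ is effectively equivalent to a finite disjunction of formulae $Q(\chi\wedge\exists\bar z'.\,\alpha')$. Here $Q$ is a sequence of existential base quantifiers and guarded quantifiers, $\chi$ is guarded, and $\alpha'$ is solved for $\bar z'$.

*Proof idea.* Perform nominal unification without an occurs check, then apply Lemma 2.1.

For a solved formula, put
$$K(m)=L\,(m^2+1)^{2k},$$
using cardinal arithmetic when $m=\aleph_0$. Under a valuation of the base variables, call an open variable $z$ *ample* if its class has more than $K(|X_z|)$ members.

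**Theorem 5.5.** For solved $\alpha$, the formula $\exists\bar z.\,\alpha$ is effectively equivalent to a finite disjunction of formulae $\exists\bar\gamma.\ \beta\wedge\exists\bar z'.\,\alpha'$. Here $\bar\gamma$ are base variables, $\alpha'$ is solved for $\bar z'$, and $\beta$ is a base formula implying that all open variables of $\alpha'$ are ample.

*Proof idea.* Factorials outgrow $K$, so only supports of bounded size need attention. For those, list the values by Theorem 4.2.

Ample variables can be treated as if their values had brand-new root symbols.

**Definition 5.6.** Fix a solved formula and a valuation of its base variables and parameters. For each open $z$, enumerate $X_z$ without repetition as $\bar a$. Add a constructor $\xi_z$ of sort $s_z$ with one argument for each of these names. Each argument has an auxiliary sort whose only generator is a name leaf. The *generic solution* assigns $\xi_z(\bar a)$ to each open $z$ and solves $E$ over this enlarged signature.

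**Theorem 5.7.** Let $\alpha$ be solved for $\bar z$.

1. We can compute a guarded formula $\operatorname{Gen}_\alpha$, in the base variables and parameters, that holds exactly when the generic solution satisfies the distance constraints.
2. The formula $\exists\bar z.\,\alpha$ implies $\operatorname{Gen}_\alpha$.
3. If $\operatorname{Gen}_\alpha$ holds, the solutions of $\alpha$ are obtained as follows. Choose the open variables successively from their classes, avoiding at most $K(|X_z|)$ values for $z$, which depend on the earlier choices. Then solve $E$.

In particular, if all open variables are ample, then $\exists\bar z.\,\alpha$ is equivalent to $\operatorname{Gen}_\alpha$.

*Proof idea.* Suppose that giving $z$ a value violates a distance constraint. Then that value solves an equation with at most one solution. The equation is determined by changing at most $2k$ entries in a tuple of length $|X_z|$.

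**Example 5.8.** Let supports be finite, and consider
$$\exists y.\ \operatorname{supp}y=\operatorname{supp}x\ \wedge\ \forall a,b.\,(a\,b)x\ne y.$$
For λ-terms, every class is infinite, so $y$ is ample. Its generic value has a different root from $x$, so the formula is true. For triples of names, the classes have at most six members and are listed. The formula then holds exactly when $x$ contains at least two different names.

**Definition 5.9.** A formula with free tree variables $\bar x$ is *fully simplified* if it has the form
$$\exists\bar\gamma\,\bar z.\ \beta\wedge\bar x=\bar\sigma\wedge\alpha.$$
Here $\alpha$ is solved for $\bar z$ and has no parameters, and the $\bar\sigma$ are suspensions of variables in $\bar z$. The base formula $\beta$ must imply both $\operatorname{Gen}_\alpha$ and that all open variables are ample.

By Theorem 5.7, all models of such a formula arise by choosing a solution of $\beta$, choosing the open variables one at a time, and solving the equations. No permitted choice leads to a dead end. Without name sorts, distance constraints are ordinary disequations, which take the place of the negated subformulae in the output of [22].

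**Theorem 5.10 (main theorem).** Let $\mathcal B$ be a base as in Section 2. There is an algorithm that, given a finite signature and a first-order formula $\phi$ of $\mathcal T(\mathcal B)$, computes

1. an equivalent guarded formula, which is a base formula if $\phi$ has no free tree variables;
2. an equivalent finite disjunction of fully simplified formulae.

The algorithm does not consult the theory of $\mathcal B$. Hence the theory of $\mathcal T(\mathcal B)$ is decidable if and only if that of $\mathcal B$ is. In that case, $\phi$ can be turned into true, false, or a disjunction of fully simplified formulae, each satisfiable and not valid.

*Proof idea.* Eliminate tree quantifiers from the inside out, using Theorems 5.2, 5.4, 5.5 and 5.7 in that order.

**Time complexity** Vorobyov's non-elementary lower bound for the ordinary theory of trees [21] applies here as well. We have not optimized or implemented the procedure.

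## 6 Conclusion

The extended theory of trees admits simplification in the presence of binders and unrestricted quantification over names. Trees define no relations on the base that were not already definable there. We leave open whether decidability survives the addition of capture-avoiding substitution of one name for another. That operation is not injective, so our unification step does not apply to it.

## A Omitted proofs from Sections 2 and 3

**Proof of Lemma 2.1.** The top $n+1$ levels of $h(\pi_1t_1,\dots)$, with their decorations, are determined by the top $n$ levels of the $t_i$. By induction, the system determines the top $n$ levels of each defined variable, and these prefixes extend one another. Their limit is therefore the only possible solution, and it satisfies the equations at every level. It carries only names that occur in the system or in the values of undefined variables, so its support is small.

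A reachable cycle produces an infinite path, and a reachable infinite value produces an infinite subtree. If there is neither, the unfolding ends in a finite tree.

The supports satisfy the set equations by (T5). For any other solution $(Y_z)$, induction on $n$ shows that the names carried in the top $n$ levels of $z$ belong to $Y_z$. ∎

Laws (T2)–(T5) and Lemma 2.1, for the original heads, remain valid for the same reasons when the signature is enlarged as in Definition 5.6. This includes the case where some $\xi_z$ has countably many arguments.

**Proof of Theorem 3.2.** Let $P_s$ and $Q_s$ be the sets of finite and of infinite trees of sort $s$ with root outside $F_0$. Add a sort *loop* with a single constructor $\mathit{loop}\to\mathit{loop}$. It has exactly one tree, which is infinite. Replace the generators of $s$ outside $F_0$ as follows.

- If $P_s$ is finite, add $|P_s|$ constants. Otherwise add a leaf generator over an element sort $P_s$.
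- If $Q_s$ is finite, add $|Q_s|$ constructors $\mathit{loop}\to s$. Otherwise add one constructor whose arguments are *loop* and a leaf over an element sort $Q_s$.

The new finite and infinite trees with root outside $F_0$ are in bijection with $P_s$ and $Q_s$. Apply these bijections to all maximal subtrees with root outside $F_0$. The resulting map is bijective, commutes with $F_0$, and preserves and reflects finiteness. ∎

**Proof of Theorem 3.3.** We first find a formula $R(a,b)$ that defines every finite partial injection $\mu$ on names for suitable parameters.

In case 1, let $x$ list the domain of $\mu$ and let $y$ list the corresponding images. Then $\mu(a)=b$ if and only if $a\in\operatorname{supp}x$ and some permutation maps $\mathsf{cons}(a,x)$ to $\mathsf{cons}(b,y)$.

In case 2, let $x$ be a list of pairwise disjoint two-element sets. Then $\{a,b\}$ is an entry if and only if
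$$a\ne b\ \wedge\ a\in\operatorname{supp}x\ \wedge\ (a\,b)x=x.$$
Choose distinct new names $a'$ for $a\in\operatorname{dom}\mu$. Compose the relations given by the list of pairs $\{a,a'\}$ and the list of pairs $\{a',\mu(a)\}$, and restrict to $\operatorname{dom}\mu$. This defines $\mu$.

In both cases it is first-order expressible that given parameters define a finite partial injection. We can therefore quantify over these maps and define $|X|=|Y|$ for finite sets. Addition is defined by disjoint union. For nonempty $X$, we have $|Z|=|X|\cdot|Y|$ if and only if $Z$ has a permutation whose cycles all have size $|X|$, and a subset of size $|Y|$ meeting each cycle exactly once. Cycles are definable as minimal nonempty invariant subsets. Thus $(\mathbb N,+,\cdot)$ is interpretable. ∎

## B Omitted proofs from Section 4

We use two theorems of Rabin about monadic second-order logic (MSO) on finite or infinite trees over a finite ranked alphabet. Satisfiability is decidable [16]. A satisfiable sentence has a computable *rational* model, that is, one with finitely many distinct subtrees [17]. Finiteness of a set of nodes is MSO-definable, and so is equality to a given rational tree.

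**Proof of Theorem 4.1.** Let $m_\nu$ be the number of names of sort $\nu$ in $X$. By (T4), the permutations of these names act freely on the class. Taking the largest $m_\nu$ gives both lower bounds.

A shape can be decorated with support exactly $X$ if and only if, for each name sort $\nu$,

- it has at least $m_\nu$ leaves of sort $\nu$, and
- if $m_\nu=0$, every $\nu$-leaf has a $\nu$-binder above it.

For fixed $m_\nu\in\mathbb N\cup\{\aleph_0\}$, this is an MSO property. So we can decide whether some shape of sort $s$ with flag $\varepsilon$ has it.

Let $\rho\ge2$ bound the arities, and put $M=\rho^{2|S|}+1$. We claim that replacing a finite $m_\nu\ge M$ by $M$ does not change the answer. One direction is immediate.

For the other, take a suitable shape and mark $M$ of its $\nu$-leaves. Call a node *branching* if at least two of its children have marked leaves in their subtrees. Since $M>\rho^{2|S|}$, some path contains more than $2|S|$ branching nodes. Two of these root subtrees with the same sort and flag. Write the shape as $A[B[u]]$, where these subtrees are $B[u]$ and $u$. The context $B$ contains a marked leaf.

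For $n\ge1$, the shape $A[B^n[u]]$ has the same sort and flag as the original. It has at least $n$ leaves of sort $\nu$, and no leaf count has decreased. Each leaf retains copies of all its former ancestors, so the condition on binders is preserved. This proves the claim.

Nonemptiness thus depends only on whether each $m_\nu$ is $0,\dots,M-1$, finite and at least $M$, or infinite. These finitely many cases are expressible by base formulae, and we can decide each of them. ∎

**Proof of Theorem 4.2.** Encode the link of a $\nu$-leaf by its *index*, the number of $\nu$-binders strictly between the leaf and its binder. Fix $N+1$ elements of each element sort. Let $C$ be the class. Let $C'$ consist of its members that use only the fixed elements and indices at most $N$. Then $C'$ is MSO-definable over a finite alphabet.

Suppose that a member of $C$ has an element leaf or an index above $N$. Change all its elements to fixed ones and all its indices above $N$ to $N$. The leaf in question can now be decorated in $N+1$ ways without leaving $C'$. Hence either $|C'|>N$, or $C=C'$ and no member has an element leaf.

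Repeatedly test $C'$ for emptiness, extract a rational member and remove it. This produces either $N+1$ members or a complete list of $C$ with at most $N$ members.

In the second case, let $t$ be a member. Take a pool $\bar c$ of $N+2$ new names of each name sort. Introduce a variable $z_{q,\eta}$ for each encoded subtree $q$ of $t$ and each map $\eta$ sending pairs $(\nu,j)$, with $0\le j\le N$, to pool names of sort $\nu$. There are finitely many such variables. The intended value of $z_{q,\eta}$ is $q$, with links to the $(j+1)$-st $\nu$-binder above its root replaced by $\eta(\nu,j)$. These values satisfy the following equations.

- If $q=\mathsf f(q_1,\dots,q_n)$, then $z_{q,\eta}=\mathsf f(z_{q_1,\eta},\dots,z_{q_n,\eta})$.
- If $q$ is a leaf $\mathsf l$ carrying $a_i$, then $z_{q,\eta}=\mathsf l(a_i)$. If it has name sort $\nu$ and index $j$, then $z_{q,\eta}=\mathsf l(\eta(\nu,j))$.
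- If $q$ is a $\nu$-binder $\mathsf g$ above $q'$, choose a pool name $c$ of sort $\nu$ outside the range of $\eta$. Then $z_{q,\eta}=\mathsf g(c.z_{q',\eta'})$. Here $\eta'(\nu,0)=c$, $\eta'(\nu,j+1)=\eta(\nu,j)$ for $j<N$, and $\eta'$ agrees with $\eta$ on other sorts.

By Lemma 2.1, this system defines $t$ as the value of any $z_{t,\eta}$. By (T2), the resulting list remains correct for any other distinct values of $\bar a,\bar c$. ∎

## C Omitted proofs from Section 5

Bound variables are renamed whenever necessary. We call $\sigma=h(\bar\sigma)$ a *head equation*.

Suppose that $z=h_0(\bar\sigma)$ holds. By (T2) and (T3), the equation $\pi z=h(\bar\sigma')$ is false if the two generators differ. Otherwise it is equivalent to one of the following:

- $\bigwedge_i\sigma_i'=\pi\sigma_i$, for a constructor;
- $e'=\pi(e)$, for $h_0=\mathsf l(e)$ and $h=\mathsf l(e')$;
- $\exists c',X.\ c'=\pi(c)\wedge\operatorname{supp}(\pi z)=X\wedge a\notin X\wedge\sigma'_1=(a\,c')\pi\sigma_1$, for $h_0=\mathsf g(c.-)$ and $h=\mathsf g(a.-)$.

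We call this replacement *decomposition*.

**Proof of Theorem 5.2.** Let $\psi$ be guarded, with guarded quantifiers nested to depth $d$. We make exhaustive case distinctions, record each case by conjuncts outside $\psi$, and simplify $\psi$ under these conjuncts. The variables introduced by case distinctions are quantified existentially at the front.

*Step 1.* Give the free tree variables depth 0. For each variable $z$ of depth at most $d$, distinguish cases on its root generator and record $z=h_z(\bar y)$. The $\bar y$ are new variables of the next depth, and any base variable in $h_z$ is new. The cases are exhaustive by (T1).

*Step 2.* Remove the guarded quantifiers from the outside in. An outermost guard has the form $\pi z=h(\bar y)$. Decomposing it against the recorded equation of $z$ gives false or determines each $y_i$ as a suspension of a child of $z$. Substitute these suspensions and drop the tree quantifier.

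A variable bound beneath $j$ other guards is replaced by a suspension of a variable of depth at most $j+1\le d$. So the required equations are always available. Decompose the remaining head equations of $\psi$ in the same way.

Now $\psi$ has only base quantifiers. After moving permutations to one side, its tree atoms have the forms $\pi z=z'$, $\operatorname{supp}(\pi z)=X$ and $\operatorname{fin}(\pi z)$. The names in $\pi$ may be bound inside $\psi$. Let $k$ bound the lengths of these products $\pi$.

*Step 3.* For each tree variable $z$, record $\operatorname{supp}z=X_z$ with $X_z$ new, and distinguish cases on $\operatorname{fin}(z)$. The finiteness atoms of $\psi$ become truth values. Its support atoms become $\pi(X_z)=X$.

For each ordered pair $z,z'$ of the same sort, record either $\operatorname{far}_k(z,z')$ or $z'=\tau z$, where $\tau$ is a product of at most $k$ swappings of new name variables. There are finitely many choices for its length and sorts. In the first case, every atom $\pi z=z'$ of $\psi$ is false. In the second, (T4) makes it equivalent to "$\pi$ and $\tau$ agree on $X_z$". Both replacements are valid for all values of the names bound in $\psi$.

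This turns $\psi$ into a base formula. Together with the recorded conjuncts, it forms a basic formula. ∎

**Proof of Theorem 5.4.** Call the variables in $\bar z$ *unknowns*. New base variables are quantified existentially just outside $\exists\bar z$. By (T2), we can always rewrite a head equation so that its left side is a variable, introducing a base variable for the permuted name in its head.

Apply the following rules for as long as possible. If false appears, return the empty disjunction.

- **(R1)** For an unknown $z$, replace $\pi z=\tau z$ by $\operatorname{supp}z=X$ and "$\pi$ and $\tau$ agree on $X$", with $X$ new.
- **(R2)** Given $\pi z=\sigma$ or $\sigma=\pi z$, where $z$ is an unknown not occurring in $\sigma$, delete the equation and the quantifier for $z$. Substitute $\pi^{-1}\sigma$ for $z$.
- **(R3)** Given $w=h(\bar\sigma)$, where $w$ is not an unknown but $\bar\sigma$ contains one, replace it by $\bar y=\bar\sigma$. Place the guarded quantifier $\exists\bar y.\ w=h(\bar y)\wedge\cdots$ outside $\exists\bar z$. The new variables $\bar y$ are not unknowns.
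- **(R4)** Given two head equations with the same unknown on the left, keep one and decompose the other against it.

Each rule preserves equivalence. Rules R3 and R4 reduce the number of head equations in the conjunction. Rules R1 and R2 preserve that number and reduce the number of equations between suspensions. So the process terminates. At the end, the equations containing unknowns form a system $E$ whose defined variables are unknowns.

For each open variable or parameter $y$, add $\operatorname{supp}y=X_y$ with $X_y$ new, and distinguish cases on $\operatorname{fin}(y)$. By Lemma 2.1, every earlier finiteness literal now has a fixed truth value.

Every earlier support constraint becomes a base formula. Indeed, the supports of the defined variables are the unique small sets that solve the equations from (T5) and are contained in every other small solution. This is a first-order statement about $\mathcal B$.

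Collect in $\chi$ the base formulae, the equations without unknowns, and the new constraints on parameters. What remains is solved. ∎

We record two consequences of this proof.

- It uses only (T2)–(T5) and Lemma 2.1, so its equivalence also holds over the enlarged signatures of Definition 5.6.
- If initially every unknown is the left side of a head equation, the rules preserve this property. The result then has no open variables.

**Proof of Theorem 5.5.** Compute $m_0$ such that $\lceil m/r\rceil!>K(m)$ for all finite $m>m_0$. For each open variable $z$, distinguish the following exhaustive cases.

*Case 1: $|X_z|>m_0$.* Add this condition to $\beta$, together with the nonemptiness formula of Theorem 4.1, which is implied by the constraint on $z$. If $X_z$ is finite, $z$ is ample by the choice of $m_0$. If $X_z$ is infinite, its class is uncountable while $K(\aleph_0)\le\aleph_0$.

*Case 2: $X_z=\{a_1,\dots,a_m\}$, for $m\le m_0$ and distinct names of specified sorts.* Add this condition to $\beta$, using new name variables, and apply Theorem 4.2 with $N=K(m)$. If the class has more than $N$ members, $z$ is ample. Otherwise replace the constraint on $z$ by the disjunction of the defining systems of the members. Use $z$ for the variable that denotes the member, and add the other variables to $\bar z$. Add the pool names to $\bar\gamma$ and the required distinctness conditions to $\beta$.

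No step adds an open variable or a distance constraint. Hence $K$ is unchanged, and each open variable is treated only once. ∎

For Theorem 5.7 we need to replace a generic value by an actual one. Fix an open variable $z$. Write $\xi=\xi_z$ and $m=|X_z|$, and let $\bar a$ be the chosen enumeration of $X_z$.

Let $t$ be a tree of sort $s_z$ over the original signature, with support $X_z$. For a tuple $\bar b$ of names or links, let $t(\bar b)$ be $t$ with each $a_j$ replaced by $b_j$. Let $u[t]$ be the result of replacing every subtree $\xi(\bar b)$ of $u$ by $t(\bar b)$.

Since the names of $t$ are exactly $\bar a$, the map $u\mapsto u[t]$ preserves supports and commutes with permutations and with the original heads. It sends $\xi(\bar a)$ to $t$ and fixes trees without $\xi$. Call $u$ *proper* if the leaves of each of its $\xi$-nodes have pairwise different decorations.

**Lemma C.1.** If $u$ and $v$ are proper and $\operatorname{far}_k(u,v)$ holds, then $\operatorname{far}_k(u[t],v[t])$ fails for at most $(m^2+1)^{2k}$ such trees $t$.

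*Proof.* Call $t$ *bad* if $(\pi u)[t]=v[t]$ for a product $\pi$ of at most $k$ swappings.

Suppose first that $u$ and $v$ have the same shape, and that $t$ is bad. Then $\pi u$ and $v$ agree at all leaves not below a $\xi$-node. At corresponding subtrees $\xi(\bar b)$ and $\xi(\bar c)$, we have $t(\bar b)=t(\bar c)$. Every $a_j$ occurs in $t$, so $\bar b=\bar c$. Thus $\pi u=v$, a contradiction.

Otherwise, choose a position $p$ of minimal depth at which the generators of $u$ and $v$ differ. This choice depends on neither $t$ nor $\pi$. No proper ancestor of $p$ is a $\xi$-node, because the generators below such a node are forced. If neither generator at $p$ is $\xi$, the difference survives substitution and no $t$ is bad.

By the symmetry of $\operatorname{far}_k$, it remains to consider the case where $u$ has $\xi(\bar b)$ at $p$, while $v$ has a subtree $q$ with a different root. A bad $t$ satisfies
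$$t(\pi\bar b)=q[t].\tag{1}$$

Let $R$ be the set of names carried in $q$, together with the targets of its links that lie above $p$. The corresponding set for $q[t]$ is also $R$. By (1), the tuple $\pi\bar b$ enumerates $R$ without repetition, so $|R|=m$. This tuple differs from $\bar b$ in at most $2k$ places. It is therefore specified by $2k$ items, each either blank or a pair of a place and a member of $R$. There are at most $(m^2+1)^{2k}$ possibilities.

Finally, fix the tuple $\pi\bar b$, and let $t$ and $t'$ both solve (1). If they agree on their top $n$ levels, then $q[t]$ and $q[t']$ agree on their top $n+1$ levels, because the root of $q$ is not $\xi$. The entries of $\pi\bar b$ are distinct, so (1) shows that $t$ and $t'$ agree on their top $n+1$ levels. Induction from $n=0$ gives $t=t'$. ∎

**Proof of Theorem 5.7.** *Part 1.* Fix a constraint $\operatorname{far}_k(\sigma,\sigma')$ and a product $\tau$ of at most $k$ swappings of new name variables. Let $\bar y$ be the defined variables. By Lemma 2.1, the generic solution satisfies $\tau\sigma=\sigma'$ exactly when
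$$\exists\bar y.\ E\wedge\tau\sigma=\sigma'$$
holds at the generic values of the open variables.

Apply Theorem 5.4 to this formula, treating the open variables of $\alpha$ as parameters. The resulting solved parts have neither open variables of their own nor distance constraints. Once existentially quantified they are true by Lemma 2.1, so we delete them. This leaves a guarded formula $\theta$, which is equivalent to the displayed formula over every enlarged signature.

Now evaluate $\theta$ at the generic values, working from the outside in. A guard whose left side is a suspension of an open variable is false, because its root is some $\xi_z$. Every remaining guard has a tree over the original signature on its left, so it binds only such trees. Replace the atoms containing an open variable $z$ as follows:

- $\pi z=\pi'z$ becomes "$\pi$ and $\pi'$ agree on $X_z$";
- every other equation becomes false, since the roots differ or only one side contains a new symbol;
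- $\operatorname{supp}(\pi z)=Y$ becomes $\pi(X_z)=Y$;
- $\operatorname{fin}(\pi z)$ becomes "$X_z$ is finite".

The result is a guarded formula over the original signature. Negate it and quantify the names of $\tau$ universally. Let $\operatorname{Gen}_\alpha$ be the conjunction of these formulae over all distance constraints and all choices of length and sorts for $\tau$.

*Parts 2 and 3.* Order the open variables as $z_1,\dots,z_n$. At stage $j$, give $z_1,\dots,z_j$ values from their classes, leave the others generic, and solve $E$. Stage 0 is the generic solution.

By uniqueness of solutions, choosing $t$ for $z_{j+1}$ changes each value $u$ into $u[t]$, where $\xi=\xi_{z_{j+1}}$. The values at stage $j$ are proper. Indeed, each $\xi$-node arises from $\xi(\bar a)$ through finitely many permutations and heads, and these keep different decorations different.

Substitution commutes with permutations, so a distance constraint violated at one stage stays violated. This proves part 2. If all constraints hold at stage $j$, then by Lemma C.1 at most $K(|X_{z_{j+1}}|)$ choices violate one at stage $j+1$. The solutions of $\alpha$ are exactly the sequences that avoid these choices at every stage. This proves part 3. ∎

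**Proof of Theorem 5.10.** Introduce variables for nested terms, so that all atoms have the forms in Definition 5.1. Express $\forall$ by $\neg\exists\neg$. Guarded formulae are closed under Boolean connectives and base quantifiers. For part 1, it therefore suffices to treat $\exists x.\,\psi$, where $x$ is a tree variable and $\psi$ is guarded.

Apply Theorem 5.2 to $\psi$. In each disjunct, apply Theorem 5.4 to $x$ together with the new tree variables, and then apply Theorem 5.5. Each remaining subformula $\exists\bar z.\,\alpha$ is solved and is conjoined with a base formula that makes its open variables ample. By Theorem 5.7 it can be replaced by $\operatorname{Gen}_\alpha$. The result is guarded.

For part 2, let $\psi(\bar x)$ be the guarded equivalent of $\phi$, and write it as $\exists\bar z.\ \bar x=\bar z\wedge\psi(\bar z)$. Apply Theorem 5.2 to $\psi(\bar z)$. Then perform the transformations of Theorems 5.4 and 5.5, with all its tree variables as unknowns.

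Carry the conjunct $\bar x=\bar z$ along, changing it only by the substitutions of R2. This preserves equivalence, because every other step used only rewrites conjuncts, splits cases or introduces new existential variables. There are no parameters, so R3 never applies, and both $\chi$ and $\operatorname{Gen}_\alpha$ are base formulae. Add them to $\beta$. Adding $\operatorname{Gen}_\alpha$ preserves equivalence by part 2 of Theorem 5.7. Every disjunct is now fully simplified.

Part 1 reduces sentences of $\mathcal T(\mathcal B)$ to base sentences, and every base sentence is a sentence of $\mathcal T(\mathcal B)$. So one theory is decidable exactly when the other is. In that case, return true if the universal closure of $\phi$ holds. Otherwise delete the disjuncts whose $\beta$ is unsatisfiable, and return false if none remain. Each remaining disjunct is satisfiable by Theorem 5.7, and none is valid because $\phi$ is not. ∎
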